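\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\constr}{\mathscr{C}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\En}{\mathbb{E}}

\title{Horn Clauses Are the Only Obstruction to Mistake-Bounded Prediction with Evolving Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction of labels that satisfy, or nearly satisfy, a system of constraints revealed over time. When the solution set has dimension $d$, the Halving algorithm makes $O(d\log V)$ mistakes on $V$ items, but it has to count solutions. Relaxation methods guarantee about $\sqrt V$ mistakes, and for general classes polynomially many calls to an optimization oracle can do no better. We determine the constraint languages, over all finite domains, for which this barrier can be passed. If the language cannot simulate the Horn clause $x\wedge y\to z$, a polynomial-time forecaster makes $\mathrm{poly}(d)\log n$ mistakes on systems of size $n$, with the constraints drawn from a known distribution and the items in adversarial order. For two labels the bound is $O(d\log n)$, which is optimal. If the language cannot simulate $x\to y$ either, no distribution is needed. Both conditions are necessary, the first assuming that one-way functions exist and the second unconditionally. The forecaster only tests satisfiability. The algebra of the language is used in the analysis, to show that conditioning on the past and on a constant number of guessed labels always produces a reliable predictor.
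\end{abstract}

\section{Introduction}

Suppose that users join a network one at a time, and we must predict whether each of them will adopt a product. We know some rules that the outcomes obey: one user adopts only if another does, and two rivals never both adopt. More rules come to light as the network grows. If the rules leave few degrees of freedom, we may hope to make few mistakes, however large the network is. Can this be done in polynomial time? For the two kinds of rules just mentioned it can, with an optimal number of mistakes. It becomes cryptographically hard once we allow the rule ``if $u$ and $v$ adopt, then so does $w$.'' We show that this last rule is the only source of difficulty, over any finite domain.

Prediction against a benchmark defined by evolving constraints was introduced by Rakhlin and Sridharan \cite{RS15}. They combined random playout with the Lasserre hierarchy, and bounded regret by the Rademacher complexity of the benchmark set with its constraint budget enlarged by an integrality gap. Such a bound is at least of order $\sqrt V$ on $V$ items as soon as two benchmark labelings differ on a constant fraction of the items. This is so even when the constraints describe the labels perfectly. In that case the Halving algorithm makes at most $\log_2|\F|$ mistakes on a known class $\F$ \cite{Lit88}, which can be exponentially fewer. However, Halving counts the solutions of a constraint satisfaction problem (CSP) on every round.

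No general method closes this gap. Wu \cite{Wu26} recently proved that, for $\log|\F|\approx V^\beta$, a forecaster that makes polynomially many calls to an exact optimization oracle incurs $\Omega(\sqrt{V\log|\F|})$ mistakes in the worst case, even on realizable labels. Known methods based on consistency tests either make exponentially many mistakes in the Littlestone dimension \cite{AADDF23,KS24} or use a number of tests exponential in the VC dimension \cite{AHR25}. Any improvement must therefore use the structure of the constraints. The question is which structure suffices.

We answer this question in terms of the \emph{constraint language}, the finite set of relations from which the constraints are built. Let $d$ be the dimension of the benchmark set (its VC dimension, for two labels), let $\kappa$ be the number of labels, and let $n$ be the size of the system. Every language falls into one of three cases.
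\begin{enumerate}
\item The language cannot simulate $x\to y$. Then a polynomial-time forecaster makes $\mathrm{poly}(d)$ mistakes, independently of $n$, even when an adversary reveals the system piece by piece.
\item It can simulate $x\to y$, but not $x\wedge y\to z$. Then such an adversary can force $V/2$ mistakes with $d=1$. If the constraints follow a known distribution, as in \cite{RS15}, a polynomial-time forecaster makes $O(d^{(\kappa-1)^2}\log n)$ mistakes.
\item It can simulate $x\wedge y\to z$. Then, if one-way functions exist, no polynomial-time forecaster has a mistake bound polynomial in $\log|\F|$ and $\log n$, even when all constraints are given in advance.
\end{enumerate}
This boundary is unrelated to the integrality gap. Linear equations are on the easy side, although the Lasserre hierarchy needs linearly many levels to detect that they are inconsistent \cite{Sch08}. Horn clauses are on the hard side, although unit propagation solves them.

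The forecaster is a weighted vote. Each expert conditions the solution set on a stretch of past mistakes and on a few guessed labels, and then follows an arbitrary solution that remains. Our main lemma says that on any long sequence of mistakes, some expert votes often and is usually right. The reason is that two solutions which disagree on many items force one of two outcomes. Either one more conditioning removes a possible label from many items, or the solutions can be combined to shatter a large set. The first outcome can occur at most $\kappa-1$ times, and the second contradicts the bound on the dimension.

Several ingredients are borrowed. The voting rule is the specialist algorithm of \cite{Blu97,FSSW97}. Random playout comes from \cite{CS11,RSS12}, and its use for constraints from \cite{RS15}. The algebraic facts are from tame congruence theory \cite{HM88,Sze92,Val09}, whose connection with simulating Boolean constraints was developed by Larose and Tesson \cite{LT09}. Our hard instances adapt Blum's idea \cite{Blu94} of examples that reveal earlier labels and hide later ones. Efficient mistake bounds were known for particular constraints, including graph cuts \cite{CGVZ13}, directed cuts \cite{GG07} and linear structure \cite{HSW92}. The closest classification that we know of is that of \cite{IMMVW10,CV15}. It concerns the transposed problem, where the constraints are unknown and each example is a whole assignment, and it has a different boundary.

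Our guarantees are mistake bounds. If the best benchmark labeling errs $L^*$ times, the bound is multiplied by $L^*+1$, so it improves on a regret bound when the constraints model the labels well. Small additive regret for all of our easy languages would include learning parities with noise. The benchmark may also violate $K$ constraints, at a cost of $n^{O(K)}$ in running time.

Section~\ref{sec:setting} describes the protocol. Section~\ref{sec:playout} shows how to aggregate experts whose votes depend on future constraints, and Section~\ref{sec:experts} defines the experts. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:main}. Section~\ref{sec:adv} removes the distribution. Examples are given in Section~\ref{sec:examples}, and the lower bounds that complete the classification are in Section~\ref{sec:lower}.

\paragraph{Notation} We write $[m]$ for $\{1,\ldots,m\}$ and $a_{1:t}$ for $(a_1,\ldots,a_t)$. The \emph{range} of an item $u$ in a set $\G$ of labelings is $\{h(u):h\in\G\}$. The language and the labels are fixed, and implied constants may depend on them.

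\section{Setting}
\label{sec:setting}

A \emph{language} $\Gamma$ is a finite set of relations on a finite domain $D$. We assume that it contains equality and the singletons $\{a\}$, $a\in D$, so that a variable can be pinned to a value. A \emph{constraint} applies a relation of $\Gamma$ to a tuple of variables. The variables $1,\ldots,V$ are the \emph{items}. The remaining variables are latent, and their values are never revealed. The forecaster knows an upper bound $n\ge2$ on the number of variables and constraints.

A relation is \emph{definable} if it is a projection of the solution set of some system of constraints. We allow the label of an item to be a coarsening of its value, provided that the language can express the coarsening.

\begin{definition}
A \emph{view} is a map $\pi$ from a set $D_\pi\subseteq D$ onto a set of $\kappa\ge2$ labels such that the relation $\{(a,b)\in D_\pi^2:\pi(a)=\pi(b)\}$ is definable.
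\end{definition}

The identity map is a view, and it is the main case to keep in mind. Fix a view. Every assignment that gives the items values in $D_\pi$ induces a labeling of the items. A partial labeling is \emph{feasible} for a set of constraints if it extends to the labeling induced by a solution.

The game has $V$ rounds. On round $t$, a list $\constr_t$ of constraints is revealed and the adversary selects an item $x_t$ that has not been selected before. The forecaster predicts a label $\pred_t$, and the adversary reveals the label $y_t$. Let $M$ be the number of rounds with $\pred_t\ne y_t$. For an integer $K\ge0$, the benchmark set $\F_K$ consists of the labelings induced by assignments that violate at most $K$ of the constraints in $\constr_{1:V}$. Its loss is
\[
L^*=\min_{f\in\F_K}\big|\{t: f(x_t)\ne y_t\}\big|,
\]
with $L^*=\infty$ if $\F_K$ is empty. The labels are \emph{realizable} if they form a member of $\F_0$.

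Except in Section~\ref{sec:adv} and Proposition~\ref{prop:order}, we use the stochastic model of \cite{RS15}. Given the whole past, $\constr_t$ has a distribution $\boldsymbol p(\cdot\mid\constr_{1:t-1})$ from which the forecaster can sample. The adversary sees everything except the future constraints. Constraints that are known in advance are the special case in which all of them arrive on the first round.

\begin{definition}
A set $\F$ of labelings \emph{shatters} a set $Z$ of items if there are disjoint sets $A_0,A_1$ of labels such that, for every $\omega\in\{0,1\}^Z$, some $h\in\F$ has $h(u)\in A_{\omega(u)}$ for all $u\in Z$. The \emph{dimension} of $\F$ is the largest size of a shattered set, or $1$ if that size is $0$.
\end{definition}

For a known class of dimension $d\ge2$, the optimal deterministic mistake bound on realizable labels lies between $\Omega(d)$ and $O(d\log V)$. The upper bound is Halving together with Natarajan's counting lemma \cite{Nat89}. For the lower bound, a shattered set carries at least $2^d$ labelings, while a forecaster makes at most $m$ mistakes on at most $\sum_{i\le m}\binom di\kappa^i$ of them. A bound of $\mathrm{poly}(d)\log n$ is thus polynomially related to the optimum on every instance, up to the logarithm.

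\begin{example}
\label{ex:chains}
Let $D=\{0,1\}$, and let the constraints $u\to v$ arrange the items into $d$ disjoint chains of equal length. The dimension is $d$, and the Rademacher complexity is of order $\sqrt{dV}$. By bisecting each chain, the adversary forces $\Omega(d\log(V/d))$ mistakes on realizable labels.
\end{example}

\begin{definition}
The language $\Gamma$ \emph{simulates} a Boolean relation $\rho$ if there is a view $\pi$ with labels $\{0,1\}$ such that the coordinatewise preimage $\pi^{-1}(\rho)$ is definable. It is \emph{Horn-free} if it does not simulate $x\wedge y\to z$, and \emph{order-free} if it does not simulate $x\to y$.
\end{definition}

Identifying $x$ with $y$ in the Horn clause shows that every order-free language is Horn-free.

\section{Voting with Random Playout}
\label{sec:playout}

An \emph{expert} is a rule that either abstains or votes for a label. Its decision may depend on the current item, on the list of the forecaster's past mistakes, and on the \emph{complete} sequence $\constr=\constr_{1:V}$. The forecaster does not know the future constraints, so it does not know the current votes, or even the past ones. It can nevertheless compute what they would be under any proposed future.

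Let $\cE$ be a finite set of experts with $|\cE|\ge V$, let $\delta\in(0,1)$, and put $\Lambda=2|\cE|/\delta$. For a complete sequence $\constr$, define weights by replaying the past mistakes. Every expert starts with weight $1$. At each mistake, the weight is multiplied by $3/2$ if the expert voted for the true label, and by $1/2$ if it voted for the forecaster's prediction. Once a weight reaches $\Lambda$, the expert \emph{retires}: its weight is frozen and its votes are ignored. Let $W_t(a;\constr)$ be the total weight voting for label $a$ on round $t$.

\begin{center}
\fbox{\begin{minipage}{.95\columnwidth}
On round $t$, draw $\lceil(2\kappa\Lambda|\cE|)^2\rceil$ independent completions $\constr$ of $\constr_{1:t}$ from $\boldsymbol p$. Predict a label $a$ that maximizes the average of $W_t(a;\constr)$ over these completions.
\end{minipage}}
\end{center}

Retirement keeps the weights bounded, so that polynomially many playouts estimate their means. The guarantee refers to the votes under the sequence that actually occurs.

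\begin{lemma}
\label{lem:playout}
With probability at least $1-\delta$, the following holds for every expert at every time. If the expert has voted on $s$ of the forecaster's mistakes so far, and was right on at least $3s/4$ of them, then $s\le8\ln\Lambda$.
\end{lemma}

The proof is in the appendix. It remains to find a small set of experts such that any long sequence of mistakes contradicts the lemma.

\section{A Hierarchy of Conditioned Experts}
\label{sec:experts}

Write $u_1,u_2,\ldots$ for the items on which the forecaster errs, in order. Number the constraints in order of arrival. For $J\subseteq[n]$, let $\F^J$ be the set of labelings induced by the solutions of the constraints whose numbers are outside $J$. Then $\F_K$ is the union of the sets $\F^J$ with $|J|\le K$.

An expert of \emph{level} $r$ is specified by such a set $J$, integers $0\le i\le j\le V$, a partial labeling of at most $r$ items (its \emph{guess}), and a nonempty set $B$ of labels. Let $\G$ consist of the members of $\F^J$ that extend the guess and give the revealed labels to $u_{i+1},\ldots,u_j$. The expert abstains until $j$ mistakes have been made. After that, it votes on $x_t$ exactly when the range of $x_t$ in $\G$ equals $B$. Its vote is $g(x_t)$, where $g$ is the lexicographically first member of $\G$.

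There are $n^{O(K+r+1)}$ experts of level $r$. Each set $\pi^{-1}(a)$ is definable, so a test of feasibility is an instance of the CSP of $\Gamma$. Polynomially many such tests determine a vote. We show next that level $\kappa-1$ is always enough for a Horn-free language.

\section{Mistake Bounds from Polymorphisms}
\label{sec:main}

A \emph{polymorphism} of $\Gamma$ is an operation $D^k\to D$ that preserves every relation of $\Gamma$ when applied coordinatewise. It then preserves every definable relation, so it induces an operation on the labels of a view. Let $Q$ be the algebra formed by the labels and these operations. Each $\F^J$ is a subalgebra of $Q^V$: it is closed under coordinatewise application of the operations. Since $\Gamma$ contains the singletons, conditioning on the labels of some items again gives a subalgebra.

A \emph{polynomial} of an algebra is an operation obtained by composing its operations and constants. We need the following consequence of known results. The appendix states those results and derives it.

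\begin{proposition}
\label{prop:algebra}
Let $\Gamma$ be Horn-free. Then its CSP is solvable in polynomial time. Moreover, let $S$ be a subalgebra of $Q$ with $|S|\ge2$, and let $b\in S$. Then there are a homomorphism $\varphi$ from $S$ onto an algebra $T$, a set $U\subseteq T$, a unary polynomial $p$ of $T$ with $p(T)\subseteq U$, and an element $a\in S$, such that
\[
0:=p(\varphi(b))\qquad\text{and}\qquad 1:=p(\varphi(a))
\]
are distinct and one of the following holds.
\begin{itemize}
\item[\textup{(A)}] $U$ can be identified with a finite field having this $0$ and $1$, so that every affine operation on $U$ is the restriction of a polynomial of $T$.
\item[\textup{(B)}] $U=\{0,1\}$, and every operation on $U$ is the restriction of a polynomial of $T$.
\item[\textup{(L)}] $U=\{0,1\}$, and both $\wedge$ and $\vee$ are restrictions of polynomials of $T$.
\end{itemize}
If $\Gamma$ is order-free, then \textup{(A)} or \textup{(B)} holds.
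\end{proposition}

A set of labelings is closed under polynomials only if it contains the constant labelings, which a solution set usually does not. The proof below gets around this by passing to a subset of the items. On that subset, some labels are available as constants, and every solution uses the other labels only rarely.

Let $\F$ be a subalgebra of $Q^V$, let $f\in\F$, and let $u_1,\ldots,u_m$ be distinct items. For $0\le j\le m$, a set $\sigma$ of items and a set $B$ of labels, define
\begin{align*}
\G(j,\sigma)&=\{h\in\F: h=f\text{ on }\{u_1,\ldots,u_j\}\cup\sigma\},\\
Y(j,\sigma,B)&=\{u_k: j<k\le m,\text{ and the range of $u_k$ in $\G(j,\sigma)$ is $B$}\}.
\end{align*}
Call the triple $(j,\sigma,B)$ \emph{good} if every member of $\G(j,\sigma)$ agrees with $f$ on at least three quarters of $Y(j,\sigma,B)$.

\begin{lemma}
\label{lem:good}
There is a constant $C$, depending only on $\kappa$, with the following property. Suppose that $\Gamma$ is Horn-free, $\F$ has dimension at most $d$, and $m\ge Cd^{(\kappa-1)^2}$. Then there is a good triple with $|\sigma|\le\kappa-1$ and
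\[
|Y(j,\sigma,B)|\ge\frac{m}{Cd^{(\kappa-1)^2}}.
\]
If $\Gamma$ is order-free, we can take $\sigma=\emptyset$.
\end{lemma}

\begin{proof}
Put
\[
N=2d+2,\qquad q=\frac1{4N},\qquad \theta=\frac1{4N^2},\qquad
\gamma_k=\frac{q\,(\theta/\kappa)^{k-2}}{12\,\kappa^2\,2^\kappa}\quad(2\le k\le\kappa).
\]
We have $\gamma_k=\Omega(d^{-(2k-3)})$ and $\sum_{k=2}^\kappa(2k-3)=(\kappa-1)^2$. So we can choose $C$ such that $2^{-\kappa}\prod_{k=2}^\kappa\gamma_k\ge1/(Cd^{(\kappa-1)^2})$. The lemma follows from the next claim.

\medskip\noindent
\emph{Claim.} Suppose that $(j,\sigma,B)$ is not good and that $Y=Y(j,\sigma,B)$ satisfies $\gamma_{|B|}|Y|\ge1$. Then there is a triple $(j',\sigma',B')$ with $B'\subsetneq B$, $|\sigma'|\le|\sigma|+1$ and $|Y(j',\sigma',B')|\ge\gamma_{|B|}|Y|$. In the order-free case $\sigma'=\sigma$.
\medskip

Indeed, start with $j=0$, $\sigma=\emptyset$ and the most frequent range $B$, and apply the claim until the triple is good. The inequality $|Y|\ge2^{-\kappa}m\prod_{k>|B|}\gamma_k$ holds throughout, and it supplies the hypothesis $\gamma_{|B|}|Y|\ge1$. A triple with $|B|=1$ is good, so there are at most $\kappa-1$ steps.

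We prove the claim. Write $\G=\G(j,\sigma)$, and order the items of $Y$ by their indices.

\emph{Step 1: obtaining constants.} Some $g\in\G$ disagrees with $f$ on more than $|Y|/4$ items of $Y$. Hence there are labels $b\ne b'$ and a set $X\subseteq Y$, with $|X|\ge|Y|/(4\kappa^2)$, on which $f=b$ and $g=b'$. Let $S$ be the set of labels $c$ such that some member of $\G$ equals $c$ throughout $X$. This is a subalgebra of $Q$, and $\{b,b'\}\subseteq S\subseteq B$.

Suppose that some $h\in\G$ has a label outside $S$ on more than $\theta|X|$ items of $X$. Replace $X$ by the subset on which $h$ has the most frequent such label, and recompute $S$. At least a fraction $\theta/\kappa$ of $X$ survives, and $S$ strictly grows. After at most $|B|-2$ replacements, we have
\begin{equation}
\label{eq:sizeX}
|X|\ge\frac{(\theta/\kappa)^{|B|-2}}{4\kappa^2}\,|Y|
\end{equation}
and
\begin{equation}
\label{eq:rare}
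|\{u\in X:h(u)\notin S\}|\le\theta|X|\qquad\text{for every }h\in\G.
\end{equation}
Apply Proposition~\ref{prop:algebra} to the final $S$ and to $b$, obtaining $\varphi$, $T$, $U$, $p$ and $a$.

\emph{Step 2: an item that restricts many others.} For $v=u_k\in X$ and $u\in X$, say that $v$ \emph{restricts} $u$ in each of the following cases:
\begin{itemize}
\item $u=v$;
\item $u$ comes after $v$, and the range of $u$ in $\G(k,\sigma)$ is not $B$;
\item $\Gamma$ is not order-free, $u$ comes before $v$, and the range of $u$ in $\G(j,\sigma\cup\{v\})$ is not $B$.
\end{itemize}
Suppose that some $v$ restricts at least $q|X|$ items. By \eqref{eq:sizeX}, $q|X|\ge3\cdot2^\kappa\gamma_{|B|}|Y|\ge3$. So at least $q|X|/3$ of these items lie strictly on one side of $v$, and at least $\gamma_{|B|}|Y|$ of those have the same new range $B'\subsetneq B$. The claim then holds with $(k,\sigma,B')$ or with $(j,\sigma\cup\{v\},B')$, according to the side.

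We now assume that every item restricts fewer than $q|X|$ items, and derive a contradiction.

\emph{Step 3: a subset with no exceptional labels.} Suppose that $v=u_k$ does not restrict $u$. If $u$ comes after $v$, choose $h_{v,u}\in\G(k,\sigma)$ with $h_{v,u}(u)=a$. If $u$ comes before $v$ and $\Gamma$ is not order-free, choose $h_{v,u}\in\G(j,\sigma\cup\{v\})$ with $h_{v,u}(u)=a$. These labelings exist because $a\in B$. In both cases $h_{v,u}(v)=b$. In the first case $h_{v,u}$ equals $b$ on all items of $X$ up to $v$.

Draw $z_1,\ldots,z_N$ independently and uniformly from $X$. Call a pair $(\alpha,\beta)$ of distinct indices bad if $z_\alpha$ restricts $z_\beta$. Call a triple $(\alpha,\beta,\tau)$ of distinct indices bad if $h_{z_\alpha,z_\beta}$ is defined and its label at $z_\tau$ is outside $S$. By our assumption and \eqref{eq:rare}, the expected number of bad pairs and triples is at most $N^2q+N^3\theta=N/2$. Fix an outcome with at most this many, and delete one index from each of them.

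The remaining items are distinct, because every item restricts itself. They form a set $Z$ with $|Z|\ge d+1\ge2$. For distinct $v,u\in Z$, the labeling $h_{v,u}$ is defined whenever $v$ comes before $u$. If $\Gamma$ is not order-free, it is defined for both orders. All these labelings map $Z$ into $S$.

\emph{Step 4: shattering.} Let
\[
\cH=\{\varphi\circ h|_Z: h\in\G,\ h(Z)\subseteq S\}.
\]
This is a subalgebra of $T^Z$, and it contains every constant tuple by the definition of $S$. It is therefore closed under the polynomials of $T$. In particular, it contains the tuples
\[
e_{v,u}=p\circ\varphi\circ h_{v,u}|_Z\in U^Z.
\]
We have $e_{v,u}(u)=1$ and $e_{v,u}(v)=0$. When $v$ comes before $u$, the tuple $e_{v,u}$ vanishes on all items of $Z$ up to $v$.

In case (A), $\cH\cap U^Z$ is a linear subspace. The constant tuple $1$ and the tuples $e_{v,u}$ for consecutive items $v,u$ of $Z$ form a triangular system with unit diagonal. So the subspace is $U^Z$.

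In case (B), $\cH\cap U^Z$ is a Boolean algebra of subsets of $Z$ that separates any two items. So it is $\{0,1\}^Z$.

If neither case applies, then (L) holds and $\Gamma$ is not order-free. For each $u\in Z$, the meet $\bigwedge_{v\ne u}e_{v,u}$ is the indicator of $u$. Joins of these indicators and the constant tuple $0$ give $\{0,1\}^Z$.

In every case $\{0,1\}^Z\subseteq\cH$. Thus $\F$ shatters $Z$, with $A_0=\varphi^{-1}(0)$ and $A_1=\varphi^{-1}(1)$. This contradicts $|Z|>d$ and proves the claim.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be Horn-free, fix any view, and run the forecaster of Section~\ref{sec:playout} with the experts of level $\kappa-1$. Its running time and its number of samples from $\boldsymbol p$ are polynomial in $n^{K+1}/\delta$. For every distribution of constraints and every adversary, with probability at least $1-\delta$,
\[
M\le O\!\left((L^*+1)\;d^{(\kappa-1)^2}\,\log\frac{n^{K+1}}{\delta}\right),
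\]
where $d$ is the dimension of the final benchmark set $\F_K$.
\end{theorem}

\begin{proof}
The running time follows from Section~\ref{sec:experts} and Proposition~\ref{prop:algebra}. Assume that the event of Lemma~\ref{lem:playout} holds and that $L^*<\infty$. Choose $J$ with $|J|\le K$ and $f\in\F^J$ with loss $L^*$. The rounds on which $f$ errs cut the sequence of the forecaster's mistakes into at most $L^*+1$ runs. So there are consecutive mistakes $u_{i+1},\ldots,u_{i+m}$, all labeled correctly by $f$, with
\[
M+1\le(L^*+1)(m+1).
\]
If $m<Cd^{(\kappa-1)^2}$, we are done. Otherwise apply Lemma~\ref{lem:good} to $\F^J$, $f$ and this run. This is allowed because $\F^J\subseteq\F_K$ has dimension at most $d$. Let $(j,\sigma,B)$ be the good triple and $Y$ its set of items.

Consider the expert with parameters $J$, $i$, $i+j$, guess $f|_\sigma$ and range $B$. Among the first $i+m$ mistakes, it votes exactly on $Y$. It follows a member of $\G(j,\sigma)$, so it is right on at least three quarters of $Y$. Lemma~\ref{lem:playout} gives $|Y|\le8\ln\Lambda$, and hence $m\le8Cd^{(\kappa-1)^2}\ln\Lambda$.
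\end{proof}

We add three remarks. First, the forecaster does not need to know $d$ or $L^*$. Both refer to the constraints that actually occur, and the benchmark set may be much larger on the earlier rounds.

Second, if the constraints are known in advance, no playout is needed. The total weight then never increases and no expert retires. The forecaster is deterministic, and the bound holds with certainty for $\delta=1/2$.

Third, the polymorphisms are not used outside the satisfiability test. The same voting rule applies to any class with a consistency oracle, and it inherits the bound whenever the class is closed under the polymorphisms of some Horn-free language. This closure property is what lets it avoid the lower bound of \cite{Wu26}.

\section{Prediction without a Known Distribution}
\label{sec:adv}

We now let the adversary choose the constraints. Some restriction is necessary, since it could otherwise label the items at random and pin them all on the last round. Call the evolution \emph{conservative} if, for every $t$, each labeling of $x_1,\ldots,x_t$ that is feasible for $\constr_{1:t}$ extends to a member of $\F_0$. In words, later constraints may tie new items to old ones, but they add no restriction on the old items alone.

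\begin{theorem}
\label{thm:adv}
Let $\Gamma$ be order-free, and fix any view. There is a deterministic polynomial-time forecaster that makes
\[
O\big(d^{(\kappa-1)^2}\log(2d)\big)
\]
mistakes on realizable labels under every conservative evolution, where $d$ is the dimension of $\F_0$.
\end{theorem}

By Lemma~\ref{lem:good}, experts of level $0$ suffice here. They guess nothing about future items, and their votes can be computed from the constraints seen so far. Only $O(M+1)$ of them are ever used, which removes the factor $\log n$. The details are in the appendix.

\section{Examples}
\label{sec:examples}

The conditions are easy to check from polymorphisms. If $\Gamma$ simulates $x\to y$, then every polymorphism acts monotonically on the two labels of the view. If it simulates the Horn clause, then every polymorphism acts as a conjunction of some of its arguments.

\paragraph{Binary Labels} The language of all two-variable clauses is preserved by the majority operation, so it is Horn-free. So is the language of implications and negative clauses of any fixed width, which is preserved by $x\wedge(y\vee z)$. On realizable labels Theorem~\ref{thm:main} gives $O(d\log n)$ mistakes, and Example~\ref{ex:chains} shows that this is optimal for $d\le\sqrt V$. If the constraints say that the adopters form an independent set of a graph, then $d$ is the independence number. The forecaster thus adapts to a quantity that is NP-hard to approximate within $V^{1-\epsilon}$ \cite{Zuc07}.

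\paragraph{Cuts, Unique Games and Equations} A Mal'tsev operation satisfies $\mu(x,y,y)=\mu(y,y,x)=x$. It cannot be monotone on two labels, since $\mu(1,0,0)=1$ and $\mu(1,1,0)=0$. Every language with a Mal'tsev polymorphism is therefore order-free. This includes signed graphs, Unique Games and linear equations over finite abelian groups. Similarly, no conjunction is a near-unanimity operation, that is, one that returns $x$ whenever all but one of its arguments equal $x$. So every language with a near-unanimity polymorphism is Horn-free.

\paragraph{Rules That Users Switch On} Let each user have a label $(a,z)\in\{0,1\}\times\mathbb Z_2$, where $a$ says whether the user is active. Allow prerequisites $a_u\to a_v$, conflicts $\neg(a_u\wedge a_v)$, and guarded equations
\[
a_w\to(z_u+z_{u'}+z_{u''}=c),\qquad c\in\mathbb Z_2.
\]
Here the equations in force depend on labels that the forecaster has not seen. The language is preserved by the two ternary operations
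\[
(a_1\wedge a_2\wedge a_3,\ z_1+z_2+z_3)\qquad\text{and}\qquad(a_1\wedge(a_2\vee a_3),\ z_1).
\]
Consider a view with two labels. If it separates two values with the same bit $a$, the first operation acts on its labels as a Mal'tsev operation. Otherwise the view is the bit $a$ or its negation, and the second operation does not act as a conjunction. The language is therefore Horn-free, and Theorem~\ref{thm:main} applies.

\section{Lower Bounds}
\label{sec:lower}

We now show that the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:adv} cannot be weakened. In both statements the view is the one that witnesses the simulation. The first is the classical bisection argument for thresholds.

\begin{proposition}
\label{prop:order}
Suppose that $\Gamma$ simulates $x\to y$. There is an adversary with a conservative evolution, realizable labels and $d=1$, against which every forecaster makes $V/2$ mistakes in expectation.
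\end{proposition}

\begin{theorem}
\label{thm:horn}
Assume that there are one-way functions secure against polynomial-size circuits, and suppose that $\Gamma$ simulates $x\wedge y\to z$. For every polynomial-time randomized forecaster and every integer $c\ge1$, there are arbitrarily large instances, with all constraints known in advance and with realizable labels, on which
\[
\En M>\big(\log_2|\F_0|+\log_2n\big)^c.
\]
\end{theorem}

The hard system contains encryptions of the earlier labels under keys that the later labels reveal. Any sufficiently large set of positive labels unlocks a key, and this keeps the number of solutions small. Horn clauses can react to the presence of a positive label but not to its absence, so the keys are protected by a code that can be decoded by propagation alone.

\begin{corollary}
Assume that such one-way functions exist, and consider realizable labels.
\begin{enumerate}
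\item With constraints known in advance or drawn from a known distribution, every view of $\Gamma$ has a polynomial-time forecaster with $\mathrm{poly}(d,\log n)$ mistakes if and only if $\Gamma$ is Horn-free.
\item Under conservative adversarial evolution, the same holds if and only if $\Gamma$ is order-free. This equivalence does not need the assumption.
\end{enumerate}
Here a randomized forecaster must meet its bound with probability at least $1-1/n$.
\end{corollary}

If $|D|=2$, or if $\Gamma$ contains all unary relations, the lower bounds also hold for the identity view: restrict the items to one value from each class of $\pi$. In general views cannot be dropped. To see this, split each Boolean value into two copies and take the preimage of the Horn clause. Once equal variables are merged, every item that is not pinned can choose its copy freely. Under the identity view the dimension is then so large that memorization meets it.

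\begin{thebibliography}{99}\small

\bibitem{AADDF23} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023.

\bibitem{AHR25} I.~Attias, S.~Hanneke and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

\bibitem{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23, 1994.

\bibitem{Blu97} A.~Blum. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. \emph{Machine Learning}, 26, 1997.

\bibitem{Bul17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.

\bibitem{CGVZ13} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale and G.~Zappella. Random spanning trees and the prediction of weighted graphs. \emph{JMLR}, 14, 2013.

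\bibitem{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.

\bibitem{CV15} H.~Chen and M.~Valeriote. Learnability of solutions to conjunctive queries: the full dichotomy. In \emph{COLT}, 2015.

\bibitem{FSSW97} Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem{GG07} T.~G\"artner and G.~Garriga. The cost of learning directed cuts. In \emph{ECML}, 2007.

\bibitem{Gei68} D.~Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.}, 27, 1968.

\bibitem{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.

\bibitem{HSW92} D.~Helmbold, R.~Sloan and M.~Warmuth. Learning integer lattices. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem{HM88} D.~Hobby and R.~McKenzie. \emph{The Structure of Finite Algebras}. Contemporary Mathematics 76, AMS, 1988.

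\bibitem{IMMVW10} P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard. Tractability and learnability arising from algebras with few subpowers. \emph{SIAM J. Comput.}, 39, 2010.

\bibitem{KS24} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. In \emph{COLT}, 2024.

\bibitem{LT09} B.~Larose and P.~Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{Nat89} B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4, 1989.

\bibitem{RSS12} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{RS15} A.~Rakhlin and K.~Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. In \emph{COLT}, 2015. arXiv:1503.01212.

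\bibitem{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{SS96} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{Sze92} \'A.~Szendrei. A survey on strictly simple algebras and minimal varieties. In \emph{Universal Algebra and Quasigroup Theory}, Heldermann, 1992.

\bibitem{Val09} M.~Valeriote. A subalgebra intersection property for congruence distributive varieties. \emph{Canad. J. Math.}, 61, 2009.

\bibitem{Wu26} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\bibitem{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67, 2020.

\bibitem{Zuc07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

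\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:playout}}]
Let $\constr$ be the sequence that actually occurs, and let $\Phi_t$ be the total weight after round $t$ under $\constr$, including the retired experts. Whether or not round $t$ is a mistake,
\[
\Phi_t-\Phi_{t-1}=\tfrac12\big(W_t(y_t;\constr)-W_t(\pred_t;\constr)\big).
\]
Let $\overline W_t(a)$ be the mean of $W_t(a;\cdot)$ over completions of $\constr_{1:t}$. Let $\epsilon_t$ be the largest error, over labels $a$, in the forecaster's estimate of $\overline W_t(a)$. Since $0\le W_t\le2\Lambda|\cE|$, each estimate has standard deviation at most $1/(2\kappa)$. Hence $\En\epsilon_t\le1/2$.

Condition on everything up to and including $y_t$. The future constraints still have the distribution given by $\boldsymbol p$. The conditional mean of $\Phi_t-\Phi_{t-1}$ is therefore $\frac12(\overline W_t(y_t)-\overline W_t(\pred_t))$, which is at most $\epsilon_t$ by the choice of $\pred_t$. So $\En\Phi_V\le|\cE|+V/2\le2|\cE|$. If any expert retires, then $\Phi_V\ge\Lambda$. By Markov's inequality this has probability at most $\delta$.

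Suppose that no expert retires. An expert as in the statement has weight at least $(3/2)^{3s/4}(1/2)^{s/4}=(27/16)^{s/4}$, and this weight is less than $\Lambda$. Since $\ln(27/16)>1/2$, we get $s\le8\ln\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:algebra}}]
Let $\mathbf A$ be the algebra on $D$ whose operations are the polymorphisms. It is idempotent, because $\Gamma$ contains the singletons. A \emph{divisor} of $\mathbf A$ is a homomorphic image of a subalgebra. We use four published results.

\begin{enumerate}
\item A nonempty relation is definable if and only if every polymorphism preserves it \cite{Gei68}.

\item Every finite simple algebra $T$ with $|T|\ge2$ has a type in $\{1,\ldots,5\}$ and a \emph{minimal set} $U\subseteq T$. Any two distinct elements of $T$ are separated by a unary polynomial with values in $U$. In type $2$, the polynomials that preserve $U$ restrict to exactly the affine operations of a one-dimensional vector space over a finite field. In type $3$, $|U|=2$ and they restrict to all operations. In type $4$, $|U|=2$ and they restrict to the polynomials of a lattice \cite[Chapters 2, 4 and 5]{HM88}.

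\item If the variety generated by a finite idempotent algebra admits type $1$ or $5$, then the algebra has a two-element divisor that is term equivalent to a set or to a semilattice. If the variety admits type $1$, $4$ or $5$, then the algebra has a two-element divisor whose operations are all monotone. This combines \cite[Proposition 3.1]{Val09} with the classification of idempotent strictly simple algebras in \cite{Sze92}; see also \cite{LT09}.

\item If $\mathbf A$ has no two-element divisor whose operations are all projections, then the CSP of $\Gamma$ is solvable in polynomial time \cite{Bul17,Zhu20}.
\end{enumerate}

Let $\pi$ be a homomorphism from a subalgebra of $\mathbf A$ onto a two-element algebra. By (1), $\pi$ is a view, and $\Gamma$ simulates every nonempty relation that this algebra preserves. After naming the two elements suitably, a set or a semilattice preserves the Horn clause. Monotone operations preserve $x\to y$. So a Horn-free language satisfies the hypothesis of (4), and by (3) its variety omits types $1$ and $5$. For an order-free language it also omits type $4$.

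Let $T$ be the quotient of $S$ by a maximal proper congruence, with quotient map $\varphi$. It is a simple divisor of $\mathbf A$. So it has type $2$, $3$ or $4$, and type $2$ or $3$ in the order-free case. Choose $a\in S$ with $\varphi(a)\ne\varphi(b)$, and take $U$ and $p$ from (2). The three types give (A), (B) and (L), respectively. In type $2$ we use the affine bijection from $U$ to the field that sends $p(\varphi(b))$ to $0$ and $p(\varphi(a))$ to $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adv}}]
Let $f\in\F_0$ be the true labeling, and let $\G_j$ consist of the members of $\F_0$ that agree with $f$ on the first $j$ mistakes. Suppose that these mistakes occurred before round $t$. The evolution is conservative, so a partial labeling of $x_1,\ldots,x_t$ extends to a member of $\F_0$ exactly when it is feasible for $\constr_{1:t}$. The forecaster can therefore compute the range of $x_t$ in $\G_j$.

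It can also construct a member $g_j$ of $\G_j$ online. After the $j$th mistake, or at the start if $j=0$, set $g_j=f$ on all items seen so far. On each later round $t$, extend $g_j$ to $x_t$ by the first label that keeps it feasible for $\constr_{1:t}$. Such a label exists, because the part already constructed extends to a member of $\F_0$.

For each $j\ge0$ and each set $B$ of labels, take an expert with initial weight $2^{-\kappa}(j+1)^{-2}$. After the $j$th mistake, it votes for $g_j(x_t)$ whenever the range of $x_t$ in $\G_j$ is $B$. The forecaster predicts the label with the largest weight of votes, and updates as in Section~\ref{sec:playout}, without retirement. The total weight starts below $2$ and never increases.

If $M<Cd^{(\kappa-1)^2}$, we are done. Otherwise Lemma~\ref{lem:good}, applied to all the mistakes, gives a good triple $(j,\emptyset,B)$ with set $Y$. The weight of the expert $(j,B)$ shows that
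\[
2^{-\kappa}(M+1)^{-2}(27/16)^{|Y|/4}\le2.
\]
Hence $M=O(d^{(\kappa-1)^2}\log(M+2))$, which implies the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:order}}]
The adversary keeps the items seen so far in a chain, with those labeled $0$ below those labeled $1$. It inserts $x_t$ between the two groups. To do so, it adds an implication from the highest item labeled $0$ to $x_t$, and one from $x_t$ to the lowest item labeled $1$, omitting either if the item does not exist. Each implication is expressed by the definition of $\pi^{-1}(x\to y)$, with fresh latent variables. The label $y_t$ is a fair coin.

At every time the feasible labelings of the items seen so far are the thresholds of the chain. Each threshold extends to any longer chain, so the evolution is conservative. The labels are realizable, the dimension is $1$, and every prediction is wrong with probability $1/2$.
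\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:horn}}]
It suffices to construct Boolean Horn formulas with latent variables. Any Horn formula can be rewritten with clauses $x\wedge y\to z$ and pinned variables, using further latent variables. Replacing these constraints by the definitions of their preimages under $\pi$ preserves $\F_0$ and increases the size by a constant factor.

Let $\ell=3c+1$ and $\eta=1/1000$. Let $\lambda$ be a large integer, and put $P=\lambda^\ell$ and $\Delta=\lceil\eta^{-1}\ln(4P)\rceil$. We call the elements of $[P]$ \emph{positions}.

\emph{A code that is decoded by propagation.} We need two standard objects. The first is an expander code in the style of \cite{SS96}.
\begin{itemize}
\item[(a)] There are $\lambda$ parity checks on $2\lambda$ bits such that every nonempty set of at most $2\eta\lambda$ bits meets some check in exactly one bit.
\item[(b)] There are tuples $R(t)\in[2\lambda]^\Delta$, $t\in[P]$, such that the tuples of any $2\lambda$ distinct positions cover all but at most $2\eta\lambda$ elements of $[2\lambda]$.
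\end{itemize}
For (a), let each bit pick four checks independently at random, and put it in those that it picks an odd number of times. A set of $k$ bits fails only if no check is picked exactly once by the set. Its $4k$ picks then lie in some set of $2k$ checks. So the probability that some set fails is at most
\[
\sum_{1\le k\le2\eta\lambda}\binom{2\lambda}k\binom\lambda{2k}\Big(\frac{2k}\lambda\Big)^{4k}
\le\sum_{1\le k\le2\eta\lambda}\Big(\frac{8e^3k}\lambda\Big)^k
\le\sum_{k\ge1}3^{-k}<1.
\]
For (b), independent uniform tuples fail with probability at most $P^{2\lambda}2^{2\lambda}e^{-2\lambda\eta\Delta}<1$. Fix both objects. The words that satisfy all checks form a space of dimension at least $\lambda$. Fix an injective linear map $\mathrm{Enc}$ from $\{0,1\}^\lambda$ into this space, and a linear left inverse $\mathrm{Dec}:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$.

\emph{The labels.} For each $k\in[\ell-1]$, cut $[P]$ into consecutive intervals of length $\lambda^k$. Call all these intervals \emph{blocks}. Draw independent uniform keys $k_w\in\{0,1\}^\lambda$ for the blocks $w$, and independent uniform bits $r_t$ for the positions $t$. The \emph{symbol} $s_t$ lists the bits of $\mathrm{Enc}(k_w)$ at the indices $R(t)$, for each of the $\ell-1$ blocks $w$ containing $t$, followed by $r_t$. It has $(\ell-1)\Delta+1=O(\log\lambda)$ bits.

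By \cite{HILL99}, our assumption gives a pseudorandom generator $\mathrm{PRG}$ with any polynomial stretch that is secure against polynomial-size circuits. For each block $w$, define the ciphertext
\[
c_w=(s_t)_{t<\min w}\oplus\mathrm{PRG}(k_w),
\]
where the output of the generator is truncated to the required length.

The items are the pairs $(t,s)$, where $t$ is a position and $s$ is a bit string as long as a symbol. Their number $V$ is polynomial in $\lambda$. They are presented in lexicographic order, and $(t,s)$ has label $1$ exactly when $s=s_t$.

\emph{The formula.} We represent a bit by two latent variables, its \emph{rails}, one for each value. A circuit with binary gates is translated into Horn clauses as follows: for each gate and each pair of input values, the two input rails imply the rail of the resulting output value. Turning on exactly the rails of a correct computation satisfies these clauses. Conversely, any solution that turns on the rails of some input also turns on the rails of the corresponding output.

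Each block has rails for $2\lambda$ \emph{code bits}. The formula consists of four groups of clauses.
\begin{enumerate}
\item No two items with the same position both have label $1$, and no code bit has both rails on.
\item For each block containing $t$, the item $(t,s)$ implies the rails that $s$ specifies for the code bits $R(t)$ of that block.
\item For each block, each check and each bit in that check, a circuit computes the sum of the other bits in the check. Its output rails imply the corresponding rails of that bit.
\item For each block $w$, a circuit maps its code bits $z$ to $c_w\oplus\mathrm{PRG}(\mathrm{Dec}(z))$. For each $t<\min w$ and each $s$, the output rails that spell $s$ at position $t$ jointly imply the item $(t,s)$.
\end{enumerate}
The formula has size $n=\mathrm{poly}(\lambda)$, and it depends on the random choices only through the ciphertexts. The true labels extend to a solution, in which block $w$ has code bits $\mathrm{Enc}(k_w)$.

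\emph{There are few labelings.} By the first group, a solution assigns at most one symbol to each position. Call a block \emph{heavy} if at least $2\lambda$ of its positions are assigned. In a heavy block, (b) and the second group leave at most $2\eta\lambda$ code bits with no rail on. If this set of bits were nonempty, then (a) and the third group would turn on a rail for one of them. So all the code bits have values. By the fourth group, the symbols of all earlier positions are determined by the block and the $\lambda$-bit string $\mathrm{Dec}(z)$.

Let $t_0$ be the largest starting position of a heavy block, or $1$ if there is none. The interval $(t_0,P]$ is a disjoint union of at most $\lambda$ single positions and at most $\lambda$ blocks of each length. None of these blocks is heavy. So at most $1+\lambda+2(\ell-1)\lambda^2\le2\ell\lambda^2$ positions in $[t_0,P]$ are assigned. It follows that
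\[
|\F_0|\le(\ell P+1)\,2^\lambda\,(V+1)^{2\ell\lambda^2}.
\]
For large $\lambda$, we therefore have $\log_2|\F_0|+\log_2n\le\lambda^3$ for every outcome of the random choices.

\emph{The labels are unpredictable.} Fix a position $t$, and let $s_t^0$ be $s_t$ with its last bit set to $0$. The label of the item $(t,s_t^0)$ is $1-r_t$. When the forecaster predicts this label, everything it has seen can be computed efficiently from the ciphertexts, $s_{1:t-1}$ and $s_t^0$.

Replace the ciphertexts $c_w$ with $\min w>t$ by independent uniform strings, one at a time, in nonincreasing order of $\min w$. Consider the step that replaces $c_w$. The key $k_w$ affects only symbols at positions in $w$, and these positions come after $t$. Those symbols are encrypted only by blocks $w'$ with $\min w'>\min w$, whose ciphertexts have already been replaced. So $k_w$ enters the experiment only through the pad $\mathrm{PRG}(k_w)$. By the security of the generator, this step changes the probability of a correct prediction by a negligible amount. Here we stop the forecaster at its polynomial time bound, and we hardwire $t$, $w$ and the objects (a) and (b) into the distinguishing circuit. The negligible bound is therefore uniform in $t$ and $w$.

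After polynomially many steps, the forecaster's information is independent of $r_t$. In the real experiment it thus errs on $(t,s_t^0)$ with probability $1/2-o(1)$. Summing over $t$ gives
\[
\En M\ge\lambda^\ell/3>\lambda^{3c}
\]
for large $\lambda$. The same inequality holds for some fixed choice of the keys and the bits $r_t$, which proves the theorem.
\end{proof}

\end{document}
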